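# Limits of Uncorrelated Gaussian Noise for Prescribed Privacy Sets: A Sharp Exponent for Single-Output Systems with Real Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper who records the output of a linear system can estimate its initial state. Hosseinalizadeh and Monshizadeh showed that correlated Gaussian output noise can impose any prescribed confusion ellipsoid on the best unbiased estimate, and suggested temporally uncorrelated noise for online use. We measure the design freedom that survives this restriction by the relative radius of a ball of attainable ellipsoids, with no limit on horizon or noise power. For single-output systems of order $n$ with real poles, the best radius over all systems and all centers is $\exp(-\Theta(n^{3/2}))$. Three further results concern balls centered at the sphere. With one output, a normal state matrix and even $n$, the best radius is $(2+o(1))\log n/n$. With two outputs it is at least $1/6$ for every even $n$. With $p$ outputs and a symmetric state matrix it is $O(p^3/n)$.

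## 1. Introduction

Measurements released by a building or a power network reveal the state of the plant, and some state components are more sensitive than others. A designer who masks the measurements therefore wants to choose the shape of the adversary's uncertainty as well as its size. The simplest mask to implement draws fresh noise at each time step, with a covariance scheduled in advance. We ask how much control over the shape such a schedule can give.

*Related studies.* Gaussian output perturbation is standard in differential privacy for dynamical systems (Le Ny and Pappas, 2014; Kawano and Cao, 2020). Correlated noise arises as the optimal or geometrically adapted choice in Farokhi and Sandberg (2019), Sugiura et al. (2021) and Ren et al. (2026). The closest work is Hosseinalizadeh and Monshizadeh (2023), who prove that correlated noise attains every confusion ellipsoid of an observable system. For uncorrelated noise they note that feasibility depends on the target and propose an approximation, without bounding the feasible set or the error.

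Related questions appear in sensor precision design (Das and Bhattacharya, 2021) and in the theory of scalable frames (Kutyniok et al., 2013; Aceska and Kim, 2017), where one target is treated at a time. Ernst (2014) proves a qualitative obstruction: a subspace of $\mathbb R^n$ of dimension below $n/2$ cannot have a dense orbit under a matrix. Bounds on the eigenvalue decay of Gramians (Penzl, 2000; Beckermann and Townsend, 2017) are quantitative, but they concern a single Gramian and depend on the pole locations and the coordinates. We know of no earlier bound on the set of attainable ellipsoids that is uniform over systems.

*Contribution.* Our main result (Theorem 6) concerns any single-output system with $r$ real poles. Within a factor $1\pm O(e^{-cr^{3/2}})$ of every confusion ellipsoid lies one that uncorrelated noise cannot attain on any horizon. The constants are absolute, so they do not depend on the poles, the eigenvectors or the ellipsoid. An example shows that the exponent $3/2$ is exact. The bound also limits approximate design: for some targets, the best schedule improves on leaving the noise unchanged by no more than this amount. Theorem 8 shows how oscillating modes and additional outputs change the answer for normal and symmetric state matrices.

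*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. For $J_0\succ0$, $\kappa(J_0)$ is the condition number and $\|X\|_{J_0}=\|J_0^{-1/2}XJ_0^{-1/2}\|$. The matrix $\operatorname{sign}Q$ is obtained from a symmetric $Q$ by replacing each eigenvalue by its sign. Logarithms are natural. The constants $c_i>0$ and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

Section 2 states the problem and Section 3 treats real poles. Section 4 treats oscillating modes and several outputs. Section 5 compares the mechanisms and applies the bounds to a thermal model, and Section 6 concludes.

## 2. Problem formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and private initial state $x_0$. The inputs and the perturbed outputs $y(k)+\nu(k)$ are released for $0\le k<K$. The vectors $\nu(k)\sim\mathcal N(0,\Sigma_k)$ are independent, with $\Sigma_k\succ0$.

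**Standing Assumption 1** (Adversary). As in Hosseinalizadeh and Monshizadeh (2023), the adversary knows the model, the released data and the noise law, and uses the best linear unbiased estimator of $x_0$.

By the Gauss–Markov theorem, the adversary's error covariance, or *confusion set*, is $\Sigma_v=J^{-1}$ whenever
$$J=\sum_{k=0}^{K-1}(CA^k)^\top\Sigma_k^{-1}CA^k \tag{1}$$
is invertible. We call $J$ *attainable* if (1) holds for some $K$ and some $\Sigma_k\succ0$.

For a nominal $J_0\succ0$, the *shaping radius* $\rho(A,C,J_0)$ is the largest $\epsilon\in[0,1]$ such that every symmetric $J$ with $\|J-J_0\|_{J_0}<\epsilon$ is attainable. For $\epsilon<1$, these $J$ correspond to the confusion sets
$$J_0^{-1}/(1+\epsilon)\prec\Sigma_v\prec J_0^{-1}/(1-\epsilon).$$
With correlated noise, the analogous radius is $1$ for every observable system.

**Problem 1.** Determine how large the shaping radius can be for a system of order $n$.

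Let $\mathcal Z(A,C)=\bigcup_{k\ge0}\operatorname{im}(CA^k)^\top$. For $\mathcal Z\subseteq\mathbb R^n$, let $\mathcal K(\mathcal Z)$ be the closed convex cone generated by the matrices $zz^\top$, $z\in\mathcal Z$. Let $\mathcal B(J_0,\epsilon)$ be the closed ball $\|J-J_0\|_{J_0}\le\epsilon$.

**Lemma 1.** Let $\rho=\rho(A,C,J_0)$ and $\epsilon\in(0,1]$.

(i) $\rho\ge\epsilon$ if and only if $\mathcal B(J_0,\epsilon)\subseteq\mathcal K(\mathcal Z(A,C))$.

(ii) A change of state coordinates preserves $\rho$. Restricting $A$, $C$ and the quadratic form $J_0$ to an $A$-invariant subspace does not decrease it.

(iii) Suppose that $\mathcal B(J_0,\epsilon)\subseteq\mathcal K(\mathcal Z)$ and that every $z\in\mathcal Z$ is a limit of vectors $z_j\in\mathcal Z(A_j,C_j)$. Then $\liminf_j\rho(A_j,C_j,J_0)\ge\epsilon$. In particular, $\rho$ is lower semicontinuous in $(A,C)$.

(iv) If $\rho<a<1$, there is $J_*\succ0$ with $\|J_*-J_0\|_{J_0}=a$ such that every attainable $J$ satisfies $\|J-J_*\|_{J_0}\ge a-\rho$.

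*Proof.* Coordinate invariance is clear from (1), so take $J_0=I$.

*Statement (i):* The attainable matrices form a convex set with closure $\mathcal K(\mathcal Z(A,C))$. A convex set contains the interior of its closure.

*Statement (ii):* Extend a target on the subspace by the identity on its orthogonal complement. Attain the extension and restrict (1).

*Statement (iii):* For $\epsilon'<\epsilon$, choose a polytope with vertices in the interior of $\mathcal B(I,\epsilon)$ that contains $\mathcal B(I,\epsilon')$ in its interior. Each vertex is a finite nonnegative combination of matrices $zz^\top$ with $z\in\mathcal Z$. It is therefore a limit of elements of $\mathcal K(\mathcal Z(A_j,C_j))$. For large $j$ the perturbed polytope still contains $\mathcal B(I,\epsilon')$.

*Statement (iv):* For $\epsilon>\rho$, separate a point of $\mathcal B(I,\epsilon)$ from the cone. This gives a symmetric $Q$ with $\|Q\|_1=1$, $\operatorname{tr}Q\le\epsilon$ and $\operatorname{tr}(QJ)\ge0$ for all attainable $J$. By compactness we may take $\operatorname{tr}Q\le\rho$. Then $J_*=I-a\operatorname{sign}Q$ satisfies $\operatorname{tr}(Q(J-J_*))\ge a-\rho$. ∎

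## 3. Uncorrelated mechanisms for real poles

With one output and distinct positive poles, the free responses are real exponential sums, and $J_0$ is an inner product on them. We first derive three lemmas that hold for any such inner product. They rest on the following formula.

**Lemma 2** (Harish-Chandra, 1957; Itzykson and Zuber, 1980). Let $S=\{\sigma_1,\dots,\sigma_m\}\subset\mathbb R$, $z\in\mathbb C^m$ and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. Then
$$\det[e^{\sigma_jz_i}]=\frac{\Delta(\sigma)\Delta(z)}{\prod_{k<m}k!}\,\Phi(z),\qquad \Phi(z)=\int\exp\Big(\sum_{i,j}z_i|U_{ij}|^2\sigma_j\Big)dU,$$
where $dU$ is the Haar probability measure on the $m\times m$ unitary matrices.

The function $\Phi$ is entire, symmetric, and positive on $\mathbb R^m$. Let $H_S$ be the real span of the functions $e^{\sigma s}$, $\sigma\in S$. Distinct real nodes $x_1,\dots,x_m$ thus have Lagrange functions $L_i\in H_S$, equal to $1$ at $x_i$ and $0$ at the other nodes. By Cramer's rule,
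$$L_i(z)=\prod_{l\ne i}\frac{z-x_l}{x_i-x_l}\cdot\frac{\Phi((x_l)_{l\ne i},z)}{\Phi(x)}=\prod_{l\ne i}\frac{z-x_l}{x_i-x_l}\cdot\int e^{\tau(z-x_i)}d\mu_i(\tau), \tag{2}$$
where $\mu_i$ is a probability measure on $[\min S,\max S]$ that does not depend on $z$.

### 3.1 Norming sets of times

Fix $n$ distinct real *exponents* and an inner product on the span of their exponentials. For a set $S$ of exponents, put $h_S=\max S-\min S$. Let $v_S(s)\in H_S$ represent evaluation at $s$, so that $f(s)=f^\top v_S(s)$ in orthonormal coordinates, and put $\hat v_S=v_S/\|v_S\|$. The function $v_S$ extends to an entire function. For any nodes,
$$v_S(z)=\sum_iL_i(z)v_S(x_i). \tag{3}$$

Throughout this subsection, $\delta=e^{-\Lambda}$ with $\Lambda\ge n\log n$, and we assume the following property. We will derive it from a lower bound on the shaping radius.

**(P)** For every $S$ and every symmetric operator $Q$ on $H_S$, some $s\in\mathbb R$ satisfies $|\hat v_S(s)^\top Q\hat v_S(s)|\ge\delta\|Q\|_1$.

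Property (P) is preserved by affine changes of $s$ and by multiplying all functions by one exponential, with the inner product carried along. These operations also preserve the product of $h_S$ and the length of a time interval.

We say that $T\subseteq\mathbb R$ *norms* $H_S$ if each $f\in H_S$ has some $s\in T$ with $|f^\top\hat v_S(s)|\ge\delta\|f\|$. It *norms* a space $\mathcal Q$ of symmetric operators on $H_S$ if each $Q\in\mathcal Q$ has some $s\in T$ with $|\hat v_S(s)^\top Q\hat v_S(s)|\ge\delta\|Q\|_F$. We use two facts about norming sets.

First, for unit vectors $f,f'\in H_S$ the operator $\frac12(ff'^\top+f'f^\top)$ has trace norm $1$. By (P),
$$|f^\top\hat v_S(s)|\,|f'^\top\hat v_S(s)|\ge\delta\quad\text{for some }s. \tag{4}$$
Both factors are at most $1$. Hence, for every $T$, *either $T$ or its complement norms $H_S$*.

Second, suppose that $T$ norms a space of dimension $d$. Choose $d$ times in $T$ whose functionals have a determinant at least half the supremum in modulus. By Cramer's rule, the functional of any $s\in T$ has modulus at most $2$ on each element of the dual basis. Hence *the elements of the dual basis have norm at most $2/\delta$*. For $H_S$, this gives nodes $x_i\in T$ with
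$$|L_i(s)|\,\|v_S(x_i)\|\le(2/\delta)\|v_S(s)\|\qquad\text{for all }s\in\mathbb R. \tag{5}$$

**Lemma 3.** Let $|S|=m$ and let $N\ge4m$ be an integer. If an interval of length $\ell$ norms a space of symmetric operators on $H_S$ of dimension greater than $N$, then
$$h_S\ell\ge N\delta^{2/N}/c_0,\qquad c_0=32e^4.$$

*Proof.* Put $b=h_S\ell$. Normalize the interval to $[0,1]$, with $S\subset[0,b]$, and pass to a subspace of dimension $N+1$. Choose times $s_0<\dots<s_N$ with a dual basis $Q_0,\dots,Q_N$ such that $\|Q_l\|_F\le2/\delta$. Define
$$\gamma_l=\prod_{j\ne l}(s_l-s_j)^{-1},\qquad M=\max_l|\gamma_l|\,\|v_S(s_l)\|^2.$$
Let $t=N/b$. If $t<2$ the claim is immediate, so assume $t\ge2$.

Use the nodes $x_i=s_{2i-2}$, $1\le i\le m$. Pair each node $x_j\ne x_i$ with its odd-indexed neighbor on the side of $x_i$, which is closer to $x_i$. All distances are at most $1$, so
$$|\gamma_{2i-2}|^{-1}\le\prod_{j\ne i}|x_i-x_j|^2.$$
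By (2) and (3), on the circle $|z|=t$,
$$\|v_S(z)\|^2\le m^2(t+1)^{2m-2}e^{2N}M.$$
Let $l$ attain the maximum that defines $M$. The residue theorem gives
$$M=\left|\frac1{2\pi\mathrm i}\oint_{|z|=t}\frac{v_S(z)^\top Q_lv_S(z)}{\prod_j(z-s_j)}\,dz\right|\le\frac2\delta\cdot\frac{t\,m^2(t+1)^{2m-2}e^{2N}}{(t-1)^{N+1}}\,M.$$
Now use $t-1\ge t/2$, $(t+1)^{2m-2}\le(2t)^{N/2}$ and $4m^2\le2^N$. We obtain $\delta\le(c_0/t)^{N/2}$, which is the claim. ∎

**Lemma 4.** Let $|S|=m\ge32$.

(i) If an interval of length $\ell$ norms $H_S$, then $h_S\ell>\delta^{8/m}$.

(ii) For all real $s,s'$,
$$\|v_S(s')\|\le\delta^{-10}(1+h_S|s'-s|)^m\,\max_{\sigma\in S}e^{\sigma(s'-s)}\,\|v_S(s)\|. \tag{6}$$

Inequality (6) also holds, trivially, when $m=1$.

*Proof. Statement (i):* Normalize so that $\min S=0$ and $\max S=1$. Put $\theta=\delta^{1/m}\le1/m$ and $R=\theta^2$. If the claim fails, then after a translation $[-\ell,\ell]$ norms $H_S$ with $\ell=\theta^8$. Choose nodes $x_i$ in this interval that satisfy (5). We will find a large subspace of functions that are negligible outside $[-2R,2R]$, and so contradict Lemma 3.

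Let $\omega(z)=\prod_i(z-x_i)$ and $\gamma_i=1/\omega'(x_i)$. For $\xi\in\mathbb C$, let $Z(\xi)$ list the $m-1$ roots in $z$ of $(\omega(z)-\omega(\xi))/(z-\xi)$. Then $Z(x_i)=(x_l)_{l\ne i}$. Every root has modulus at most $|\xi|+2\ell$, since otherwise $|z-x_l|>|\xi-x_l|$ for all $l$.

For real $y$ with $|y|\ge2R$, define
$$\phi_y(\xi)=\frac y{y-\xi}\cdot\frac{\Phi(Z(\xi),y)}{\Phi(0,\dots,0,y)}.$$
A symmetric entire function of the roots of a monic polynomial is entire in its coefficients. So $\phi_y$ is holomorphic on $|\xi|\le R$. The integral formula for $\Phi$ gives, on this disc,
$$|\phi_y(\xi)|\le2e^{3mR}\le3,\qquad\phi_y(x_i)\ge\tfrac23e^{-m\ell}\ge\tfrac12.$$
By (2), $L_i(y)=\gamma_i\,b(y)\,\phi_y(x_i)$ with $b(y)$ independent of $i$. Hence (5) yields
$$|\gamma_ib(y)|\,\|v_S(x_i)\|\le(4/\delta)\|v_S(y)\|. \tag{7}$$

Let $k=\lfloor m/2\rfloor\ge m/3$ and
$$H'=\Big\{f\in H_S:\ \sum_i\gamma_ix_i^jf(x_i)=0\text{ for }0\le j<k\Big\}.$$
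Then $\dim H'\ge m/2$. For $f\in H'$, the first $k$ Taylor terms of $\phi_y$ contribute nothing to
$$f(y)=b(y)\sum_i\gamma_if(x_i)\phi_y(x_i).$$
By Cauchy's estimate, the Taylor remainder at $x_i$ is at most $6(\ell/R)^k\le6\delta^2$. Together with (7), this gives
$$|f^\top\hat v_S(y)|\le24m\delta\|f\|\qquad(f\in H',\ |y|\ge2R).$$

Since $\delta\le m^{-m}$, we have $(24m\delta)^2<\delta$. By (P), the interval $[-2R,2R]$ therefore norms the space of symmetric operators with range in $H'$. This space has dimension greater than $m^2/8\ge4m$. Lemma 3 with $N=4m$ gives $\theta^{3/2}\ge m/c_0$. Thus $m^{5/2}\le c_0$, which is false for $m\ge32$.

*Statement (ii):* The interval of length $\ell=\delta^{8/m}/h_S$ centered at $s$ does not norm $H_S$, so its complement does. Choose nodes in the complement that satisfy (5). By (2),
$$|L_i(s')|\le(1+2|s'-s|/\ell)^{m-1}\max_{\sigma\in S}e^{\sigma(s'-s)}\,|L_i(s)|.$$
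Insert this in (3) and apply (5). This gives (6) with the constant $2m2^m\delta^{-9}\le\delta^{-10}$. ∎

The next lemma says that a large group of exponents can have neither a very distant exponent nor a well-populated neighboring group.

**Lemma 5.** Let $S,S'$ be sets of exponents with $m=|S|\ge32$, and with $m'=|S'|$ equal to $1$ or at least $32$. Suppose that their convex hulls are at distance $g>0$ and that $h_{S\cup S'}\le3g$. Then
$$m\log(g/h_S)\le c_4\Lambda\qquad\text{and}\qquad(m-m')m'\le c_4\Lambda. \tag{8}$$

*Proof.* After a reflection, assume $\max S<\min S'$, and put $W=S\cup S'$. The vectors $v_S$ and $v_{S'}$ are orthogonal projections of $v_W$. Let $T$ be the set of times at which both have norm at least $\delta\|v_W\|$.

Take $s<s'$ in $T$ and put $L=s'-s$. Applying (6) to $S$ and to $S'$ gives
$$\begin{aligned}\|v_W(s')\|&\le\delta^{-11}(1+3gL)^{m}e^{L\max S}\|v_W(s)\|,\\ \|v_W(s)\|&\le\delta^{-11}(1+3gL)^{m'}e^{-L\min S'}\|v_W(s')\|.\end{aligned}$$
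Multiplying these inequalities, we get
$$gL\le22\Lambda+n\log(1+3gL)\le22\Lambda+n\log(6n)+gL/2.$$
So $T$ lies in an interval of length $\ell=c_5\Lambda/g$.

For unit $f\in H_S$ and $f'\in H_{S'}$, apply (4) in $H_W$. The resulting time lies in $T$ and satisfies $|f(s)|\ge\delta\|v_W(s)\|\ge\delta\|v_S(s)\|$. Thus $T$ norms $H_S$, and Lemma 4(i) gives
$$m\log(g/h_S)\le8\Lambda+m\log(c_5\Lambda)\le9\Lambda+m\log(c_5m)=O(\Lambda).$$

Next, let $\mathcal Q$ consist of the operators $Q=Y+Y^\top$ on $H_W$, where $Y$ maps $H_{S'}$ into $H_S\cap H_{S'}^\perp$ and vanishes on $H_{S'}^\perp$. Then $\dim\mathcal Q\ge(m-m')m'$ and $\|Q\|_1=2\|Y\|_1$. Consequently,
$$|v_W^\top Qv_W|\le\|Q\|_1\|v_S\|\,\|v_{S'}\|.$$
The time supplied by (P) for a nonzero $Q\in\mathcal Q$ therefore lies in $T$, so $T$ norms $\mathcal Q$.

Let $N=\lceil c_6\Lambda\rceil$ with $c_6\ge4$. If $\dim\mathcal Q>N$, Lemma 3 gives $3c_5\Lambda\ge Ne^{-1/2}/c_0$. This is false for a large enough absolute $c_6$. Hence $\dim\mathcal Q=O(\Lambda)$. ∎

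### 3.2 The sharp exponent

**Theorem 6.** There are absolute constants $c_1,c_2,c_3>0$ for which the following statements hold.

(i) If $p=1$ and $A$ has $r$ real eigenvalues, counted with multiplicity, then for every $J_0\succ0$,
$$\rho(A,C,J_0)\le c_1\exp(-c_2r^{3/2}).$$

(ii) For every $n$ there are a diagonal $A$ with eigenvalues in $(0,1)$ and a matrix $J_0\succ0$ such that, with $C=[1\ \cdots\ 1]$,
$$\rho(A,C,J_0)\ge\exp(-c_3n^{3/2}).$$

*Proof. Statement (i):* We may assume that $r$ is large. Restrict the system to the generalized eigenspaces of its real eigenvalues. By lower semicontinuity, we may assume that these eigenvalues are distinct and nonzero and that $C$ annihilates no eigenvector. Restrict again to the eigenvalues of the more frequent sign. Replacing $A$ by $-A$ does not change (1), so we may take them positive.

By Lemma 1, it now suffices to treat a system of order $n\ge r/2$ with distinct eigenvalues $e^{\sigma_j}$, with $J_0=I$ and $\rho>0$. Identifying the state $x$ with the function $s\mapsto CA^sx$ puts us in the setting of Section 3.1.

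To verify (P), let $Q$ be symmetric on $H_S$ and put $\eta=\sup_s|\hat v_S(s)^\top Q\hat v_S(s)|$. The cone of the system restricted to $H_S$ is generated by the matrices $v_S(k)v_S(k)^\top$. So $|\operatorname{tr}(QJ)|\le\eta\operatorname{tr}J$ on this cone. The cone contains both matrices $I\pm\rho\operatorname{sign}Q$, and hence $\rho\|Q\|_1\le n\eta$. Thus (P) holds with
$$\Lambda=\max\{n\log n,\ \log(2n/\rho)\}.$$

Let $m=\lfloor n/5\rfloor$, and let $S$ consist of $m$ consecutive exponents with the smallest possible $h=h_S$. On each side of the convex hull of $S$, fewer than $m$ exponents are at distance less than $h$ from it. Hence, on one side, at least $m$ exponents are at distance at least $h$.

Apply the first inequality of (8) to each of these exponents separately. Their distances are all at most $he^{c_4\Lambda/m}$. They therefore occupy at most $c_7\Lambda/m$ of the ranges $[2^jh,2^{j+1}h)$, where $c_7\ge1$. Some range contains a set $S'$ of
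$$m'=\lceil m^2/(c_7\Lambda)\rceil\le m/2$$
exponents.

If $m'<32$, then $\Lambda=\Omega(n^2)$. Otherwise Lemma 5 applies to $S$ and $S'$, and its second inequality gives
$$\frac m2\cdot\frac{m^2}{c_7\Lambda}\le c_4\Lambda.$$
In both cases $\Lambda=\Omega(n^{3/2})$. For large $n$ this exceeds $n\log n$, so $\log(2n/\rho)=\Omega(n^{3/2})$.

*Statement (ii):* We space the decay rates geometrically, as Newman (1964) spaces his nodes, and use biorthogonal functions, as in the moment method (Fattorini and Russell, 1971).

Choose integers
$$\lambda_j\in\big[n^4e^{2j/\sqrt n},\ n^4e^{(2j+1)/\sqrt n}\big],\qquad j=1,\dots,n,$$
one after another, avoiding the values $\lambda_a+\lambda_b-\lambda_c$ with $a,b,c<j$. This is possible because each interval contains at least $n^3$ integers. By this greedy Sidon construction, the sums $\lambda_i+\lambda_j$ with $i\le j$ are distinct. For each such sum $\tau$, put
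$$\beta_\tau(z)=\prod_{\tau'\ne\tau}\frac{z-\tau'}{z+\tau'},$$
where $\tau'$ runs over the other sums. We claim that
$$-\log|\beta_\tau(\tau)|=\sum_{\tau'\ne\tau}\log\coth\big(\tfrac12|\log(\tau/\tau')|\big)=O(n^{3/2}). \tag{9}$$

Fix $i$. As $j\ge i$ increases, consecutive sums $\lambda_i+\lambda_j$ have ratio at least $1+1/(2\sqrt n)\ge e^{1/(3\sqrt n)}$. On each side of $\tau$, the nearest of these sums contributes at most $\log(4\lambda_n)=O(\sqrt n)$, because the sums are distinct integers. The remaining ones on that side contribute at most
$$\sum_{l\ge1}\log\coth\frac l{6\sqrt n}\le6\sqrt n\int_0^\infty\log\coth x\,dx=O(\sqrt n).$$
Summing over $i$ proves (9).

Let $\varphi_\tau$ be the real function on $[0,\infty)$ with Laplace transform
$$\frac{4\tau^2}{(z+\tau)^2}\cdot\frac{\beta_\tau(z)}{\beta_\tau(\tau)}.$$
Then $\int_0^\infty\varphi_\tau(s)e^{-\tau's}ds$ is $1$ for $\tau'=\tau$ and $0$ for the other sums. Since $|\beta_\tau|=1$ on the imaginary axis, Fourier inversion and (9) give
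$$\sup_s|\varphi_\tau(s)|\le2\tau/|\beta_\tau(\tau)|\le e^{c_8n^{3/2}}.$$

Put $z(s)=(e^{-\lambda_js})_j$ and
$$J_0=\int_0^\infty z(s)z(s)^\top ds=\Big[\frac1{\lambda_i+\lambda_j}\Big]\succ0.$$
Let $\epsilon=n^{-2}e^{-c_8n^{3/2}}$ and $J\in\mathcal B(J_0,\epsilon)$. The diagonal entries of $J_0$ are at most $1$, so $|(J-J_0)_{ij}|\le\epsilon$. Hence
$$w=1+\sum_{i\le j}(J-J_0)_{ij}\,\varphi_{\lambda_i+\lambda_j}\ge0,\qquad J=\int_0^\infty w(s)z(s)z(s)^\top ds.$$
Thus $\mathcal B(J_0,\epsilon)\subseteq\mathcal K(\{z(s):s\ge0\})$. Take $A=\operatorname{diag}(e^{-\eta\lambda_j})$ and let the sampling period $\eta$ tend to zero. Lemma 1(iii) gives $\rho\ge\epsilon/2$ for small $\eta$. ∎

## 4. Oscillating modes and several outputs

We now show that the dependence on real poles in Theorem 6 is essential. Split $\mathbb R^{2d}$ into $d$ coordinate planes, and split vectors and matrices into blocks accordingly. The following lemma uses the sine substitution of Krivine (1979).

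**Lemma 7.** Let $Y$ be symmetric, with traceless diagonal blocks and $\|Y\|\le1/2$. Then $I+Y$ is a convex combination of matrices $\xi\xi^\top$ in which every block of $\xi$ has norm $\sqrt2$.

*Proof.* Rotate each plane so that $Y$ has zero diagonal. The spectral norm is submultiplicative for entrywise products. So the entrywise sine of $\pi Y/2$ has norm at most $\sinh(\pi/4)<1$. Let $\xi$ be the sign vector of a centered Gaussian vector with covariance $I+[\sin(\pi Y_{ij}/2)]$. The arcsine law gives $\mathbb E\,\xi\xi^\top=I+Y$. ∎

**Theorem 8.** The following statements hold.

(i) If $p=1$, $A$ is normal and $n\ge5$, then $\rho(A,C,I)\le2\log(2n)/(n-4)$.

(ii) For even $n\to\infty$, there are single-output systems with normal, Schur stable $A$ and $\rho(A,C,I)\ge(2-o(1))\log n/n$.

(iii) For every even $n$, there is a two-output system with normal, Schur stable $A$ and $\rho(A,C,I)\ge1/6$.

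(iv) If $A$ is symmetric, then $\rho(A,C,J_0)\le256\,\kappa(J_0)\,p^3/n$ for all $p$ and all $J_0\succ0$.

*Proof. Statement (i):* Split $\mathbb R^n$ into $d\ge n/2$ orthogonal invariant subspaces $E_j$, with a line for each real eigenvalue and a plane for each conjugate pair. Let $z_j$ be a unit eigenvector in the complexification of $E_j$. By lower semicontinuity, assume that the eigenvalue moduli are $e^{\sigma_1}<\dots<e^{\sigma_d}$ and that $a_j=|Cz_j|>0$.

An attainable $J$ defines the convex function $\Psi(\sigma)=\log\sum_k\Sigma_k^{-1}e^{2k\sigma}$. With $\bar\sigma=(\sigma_1+\sigma_d)/2$, equation (1) gives
$$z_j^*Jz_j=a_j^2e^{\Psi(\sigma_j)},\qquad|z_1^*Jz_d|\le a_1a_de^{\Psi(\bar\sigma)}. \tag{10}$$
Let $\psi$ be the piecewise linear interpolant of the values $-2\log a_j$ at the points $\sigma_j$, and let $0<\epsilon<\rho$.

For $1<j<d$, take $J$ equal to $1+\epsilon$ on $E_j$ and to $1-\epsilon$ on its complement. By convexity of $\Psi$, the value $\psi(\sigma_j)$ lies at least $2\epsilon$ below the chord through its two neighbors. The slope of $\psi$ therefore increases at $\sigma_j$ by
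$$b_j\ge2\epsilon\Big(\frac1{\sigma_j-\sigma_{j-1}}+\frac1{\sigma_{j+1}-\sigma_j}\Big).$$
It follows that
$$\frac{\psi(\sigma_1)+\psi(\sigma_d)}2-\psi(\bar\sigma)=\sum_{1<j<d}\frac{b_j}2\min\{\sigma_j-\sigma_1,\ \sigma_d-\sigma_j\}\ge\epsilon(d-2).$$

Now take $J=I+\epsilon(ff'^\top+f'f^\top)$ with real unit vectors $f\in E_1$ and $f'\in E_d$. For this $J$, the function $\Psi$ agrees with $\psi$ at every $\sigma_j$, so $\Psi(\bar\sigma)\le\psi(\bar\sigma)$. Also $|z_1^*Jz_d|\ge\epsilon/2$. By (10),
$$\epsilon/2\le e^{-\epsilon(d-2)}.$$
Hence either $\epsilon\le1/n$ or $\epsilon(d-2)\le\log(2n)$, and the bound follows.

*Preparation for (ii) and (iii):* Let $n=2d$. Let $A$ be block diagonal, with block $j$ equal to $e^{-\eta\lambda_j}$ times a rotation by $\theta_j$. Here $\lambda_j,\eta>0$, and $\pi,\theta_1,\dots,\theta_d$ are rationally independent.

Consider a row of $C$ whose blocks have norms $a_j$. By Kronecker's theorem, the phases approximate every choice of angles to any given accuracy within every window of a fixed number of steps. For small $\eta$, the moduli hardly change within such a window. Therefore, for any $s\ge0$, each vector with block norms $a_je^{-\lambda_js}$ is approximated by elements of $\mathcal Z(A,C)$, with a relative error that tends to zero uniformly as $\eta\to0$.

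For $J\in\mathcal B(I,\epsilon)$, write $J=\operatorname{blockdiag}(t_jI_2)+X$, where $X$ has traceless diagonal blocks. Then $|t_j-1|\le\epsilon$ and $\|X\|\le2\epsilon$.

*Statement (ii):* Put
$$\epsilon=\frac{\log d-3\log\log d}d,\qquad q=\sqrt{\frac{1+\epsilon}{1-\epsilon}},\qquad a_j=q^j,\qquad\lambda_j=M^{2j}.$$
Let $G_l=\operatorname{blockdiag}(a_1I_2,\dots,a_lI_2,0,\dots,0)$. Let $\mathcal Z$ consist of all vectors $G_l\xi$ with $1\le l\le d$, where the blocks of $\xi$ have equal norms. Use the times $s=M^{-2l-1}$, let $M\to\infty$, and choose $\eta$ small for each $M$. This approximates every element of $\mathcal Z$ as required in Lemma 1(iii). It remains to show that $J\in\mathcal K(\mathcal Z)$.

The numbers $W_j=t_jq^{-2j}$ are positive and nonincreasing. Put $W_{d+1}=0$, and define $Y$ by the blocks $Y_{ij}=q^{|i-j|}X_{ij}/t_{\max(i,j)}$. Comparing blocks gives
$$J=\sum_{l=1}^d(W_l-W_{l+1})\,G_l(I+Y)G_l.$$

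The strictly lower block triangle of $X$ is a sum of $\lceil\log_2d\rceil$ matrices, each made of submatrices of $X$ with disjoint rows and columns. Its norm is therefore $O(\epsilon\log d)$. The same triangle of $Y$ is obtained by multiplying block rows by $q^i/t_i$ and block columns by $q^{-j}$. Hence
$$\|Y\|=O(\epsilon q^d\log d)=O(1/\log d).$$
Lemma 7 applies for large $d$, so $J\in\mathcal K(\mathcal Z)$.

*Statement (iii):* Take $\lambda_j=j$. Give the first row of $C$ the block norms $1$, and the second row the block norms $e^{-M(d-j)^2}$. At $s=0$ the first row approximates all vectors with equal block norms, up to scale. At $s=2M(d-l)$, block $l$ of the second row exceeds every other block by a factor of at least $e^M$. As $M\to\infty$, we thus also approximate all vectors supported in one plane.

For $\epsilon=1/5$, write
$$J=(1-\epsilon)\Big(I+\frac X{1-\epsilon}\Big)+\operatorname{blockdiag}\big((t_j-1+\epsilon)I_2\big).$$
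Lemma 7 covers the first term, since $2\epsilon/(1-\epsilon)=1/2$. Vectors supported in one plane generate the second. Lemma 1(iii) gives a system with $\rho\ge1/6$.

*Statement (iv):* Perturbing and restricting as in Theorem 6, we may assume that $A=e^F$ is symmetric of order $m\ge n/2$, with distinct eigenvalues. Restriction does not increase $\kappa(J_0)$. We may also assume $m\ge2p$, since otherwise the bound exceeds $1$.

Write $F=\sigma_1I+\sum_{j<m}g_j\Pi_j$, where $g_j>0$ are the spectral gaps and $\Pi_j$ projects onto the eigenvectors above gap $j$. Let $P(s)$ be the orthogonal projector onto $V(s)=e^{sF}\operatorname{im}C^\top$. Then $\dot P=(I-P)FP+PF(I-P)$, so
$$\|\dot P\|\le\sum_jg_j\|(I-P)\Pi_jP\|=\sum_jg_j\max_k\sqrt{\mu_{jk}(1-\mu_{jk})}.$$
Here $\mu_{jk}(s)$ are the ordered eigenvalues of the compression of $\Pi_j$ to $V(s)$, of which there are at most $p$.

For fixed $v\ne0$, the quantity $e^{-2g_js}\|\Pi_je^{sF}v\|^2/\|(I-\Pi_j)e^{sF}v\|^2\in[0,\infty]$ is nondecreasing in $s$. By the min–max principle, so is $e^{-2g_js}\mu_{jk}/(1-\mu_{jk})$. Thus $\mu_{jk}$ is identically $0$, is identically $1$, or equals $1/2$ at some time $s_{jk}$. In the last case,
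$$\sqrt{\mu_{jk}(1-\mu_{jk})}\le e^{-g_j|s-s_{jk}|}.$$
Integrating shows that the curve $P(s)$ has length at most $2pm$.

Choose $\lfloor m^2/(4p^2)\rfloor$ times $s_i$ such that every $P(s)$ is within $\eta=16p^3/m$ of some $P(s_i)$. The symmetric matrices $Q$ with $P(s_i)QP(s_i)=0$ for all $i$ form a space of codimension at most $m^2/4$. Let $Q$ be an extreme point of its unit ball in the spectral norm.

We use the rank argument of Pataki (1998). If $Q$ has $k$ eigenvalues in $(-1,1)$, then $k(k+1)/2\le m^2/4$, since otherwise $Q$ could be perturbed in both directions on the span of their eigenvectors. Hence $\|Q\|_1\ge m/4$.

For $v\in V(s)$ we have $|v^\top Qv|\le2\eta\|v\|^2$. So $|\operatorname{tr}(QJ)|\le2\eta\operatorname{tr}J$ on $\mathcal K(\mathcal Z(A,C))$. Applying this to $J_0\pm\rho\lambda_{\min}(J_0)\operatorname{sign}Q$ gives
$$\rho\le8\eta\kappa(J_0)\le256\,\kappa(J_0)p^3/n.\qquad∎$$

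## 5. Comparison and case study

### 5.1 Comparison with correlated noise

The table lists the best radius in each class. The first row is due to Hosseinalizadeh and Monshizadeh (2023).

| Noise | Systems | Center | Best radius |
|---|---|---|---|
| Correlated | observable | any | $1$ |
| Uncorrelated | $p=1$, real poles | best choice | $\exp(-\Theta(n^{3/2}))$ |
| Uncorrelated | $p=1$, normal $A$, $n$ even | $I$ | $(2+o(1))\log n/n$ |
| Uncorrelated | $p=2$, normal $A$, $n$ even | $I$ | at least $1/6$ |
| Uncorrelated | any $p$, symmetric $A$ | $I$ | at most $256p^3/n$ |

The upper bounds hold for every horizon and every noise budget. We claim no bound on the horizon or the noise power that the examples need.

### 5.2 Case study

The switched-off HVAC model studied by Hosseinalizadeh and Monshizadeh (2023) is $M\dot T_z=RT_z$, where $M$ is the diagonal matrix of thermal capacitances. Take $n$ zones with symmetric heat exchange, $R=R^\top$. The Euler discretization $A=I+\Delta t\,M^{-1}R$ is symmetric in the coordinates $M^{1/2}T_z$, so all its poles are real.

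With one thermometer, Theorem 6 gives $\rho\le c_1e^{-c_2n^{3/2}}$ for every floor plan and every nominal confusion set. With $p$ thermometers, Theorem 8(iv) gives $\rho\le256\,\kappa(M)\kappa(J_0)p^3/n$. Keeping a fixed radius with bounded $\kappa(M)$ and $\kappa(J_0)$ therefore requires $\Omega(n^{1/3})$ thermometers. These bounds concern large buildings. Our constants give no information about the four-zone example of that paper.

**Remark 9** (Approximate design). For infeasible targets, that paper proposes the relaxed constraint $\|J-\Sigma_v^{-1}\|_F^2\le e_{blk}$. Suppose that $\rho=\rho(A,C,I)<1/2$. Lemma 1(iv) with $a=1/2$ gives a target $\Sigma_v$ with eigenvalues in $[2/3,2]$ that forces
$$e_{blk}\ge(1/2-\rho)^2$$
on every horizon. More generally, if the nominal $J_0$ is attainable, keeping the nominal noise misses the target $J_*$ of Lemma 1(iv) by $a$, and no schedule misses it by less than $a-\rho$.

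## 6. Conclusion

We have quantified how much of the freedom to prescribe a confusion set is lost when the output noise is uncorrelated in time. For single-output systems with real poles, the best remaining radius is $\exp(-\Theta(n^{3/2}))$. Around the sphere and in even dimension, oscillating modes of a normal state matrix raise it to $(2+o(1))\log n/n$, and a second output raises it to a constant. We have not determined the best radius for one output with a nonnormal state matrix and complex poles, or the sharp rate for real poles with $p\ge2$ outputs.
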